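# Exact inter-sample constraints for hierarchical MPC using small linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact linear formulation is presented for the state constraints that the upper level of a hierarchical Model Predictive Controller (MPC) must respect between its updates. When an input is held for $\nu$ steps, these constraints are usually listed at every step or replaced by a conservative tightening. For a fixed linear system with $n$ states, real eigenvalues, and polytopic constraints, $O((\log\nu)^{n+1})$ linear inequalities in continuous auxiliary variables are shown to be equivalent to the full list. The same bound holds for any continuous-time linear system sampled $\nu$ times during a fixed upper-level period, and every fixed discrete-time system admits a power saving over $\nu$. Tube sizes remain decision variables. For undamped oscillators, polylogarithmic size is proven for almost every choice of frequencies. Resonance sets a limit: a system of three coupled oscillators, tuned to two generic frequencies and their sum, needs at least $\nu^{1/11}$ inequalities for large $\nu$. The bounds are asymptotic in $\nu$ and allow real coefficients.

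## 1 Introduction

Hierarchical MPC combines long prediction horizons with fast updates by giving each controller level its own time step [1, 2]. The upper level holds its input for $\nu$ system steps, which reduces its number of decisions by a factor of $\nu$. However, the state constraints still apply at every system step. The full saving is therefore realized only if these *inter-sample constraints* have a short description.

In the adjustable-tube controller of Raghuraman and Koeln [3, Appendix A.1], the constraints are tightened by the worst-case difference between the fast trajectory and the linear interpolation of the coarse one. The resulting size is independent of $\nu$, but admissible plans are lost. For a double integrator with input bound $\bar u$ and upper-level period $\Delta t_0$, the position limit moves inward by about $\bar u\Delta t_0^2/8$, even for a plan that stays at rest. Other multi-rate controllers check only the coarse steps and accept violations [4], or retain all the fast steps [5]. For stable systems, a steady-state margin allows the list to be truncated [6], again with a loss of admissible plans.

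Auxiliary variables can shorten a list of inequalities without changing the set it describes [7]. Reflections give formulations of size $O(\log\nu)$ for regular $\nu$-gons [8, 9]. The closest earlier result is due to Bogomolov, Fiorini, Maksimenko, and Pashkovich [10], who obtained size $O(\log\nu)^{\lfloor d/2\rfloor}$ for the convex hull of the points $(k,k^2,\dots,k^d)$, $1\le k\le\nu$. In control terms, this covers chains of integrators. The quadratic case was recently applied to split closures [11], and small semidefinite formulations are known for the harmonics of a root of unity [12]. These constructions rely on symmetries that a general sum of exponentials does not have. Without such structure, even polygons with $\nu$ vertices can require $\Omega(\sqrt\nu)$ inequalities [13, 14].

This paper studies how far the inter-sample treatment in [3] can be improved. For linear systems with polytopic constraints, its contributions are: (1) an exact formulation whose size is polylogarithmic in $\nu$ per oscillation period contained in an upper-level step; (2) a power saving over $\nu$ for every fixed system; (3) polylogarithmic size for undamped oscillators at almost all frequencies, however many periods a step contains; and (4) a six-state resonant system for which every linear formulation has size at least $\nu^{1/11}$ for large $\nu$.

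The main new tool turns an accurate approximation with the correct zeros into an exact formulation. It builds on the folding factorization of $(k-j)^2$ given by Hrubeš [15]. The treatment of widely separated eigenvalues adapts Boehm's knot insertion [16], and related determinant positivity is used for monomial curves in [17]. The Fourier argument in the lower bound follows an idea used for point-line problems in [18].

## 2 Notation

The set $\{0,\dots,N-1\}$ is denoted $\langle N\rangle$, the indicator of a set $R$ is $1_R$, and $|\cdot|$ is the Euclidean norm of a vector. The symbol $\log$ denotes the base-two logarithm. A *linear formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary real variables, whose solutions project onto that set. Its *size* is the number of inequalities.

A *dictionary* for a family of nonnegative functions on a finite set is a list of nonnegative functions whose conic hull contains the family. Dictionary sizes add when families are united or summed, or when the domain is covered by parts. They multiply when families are multiplied pointwise.

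## 3 Problem Formulation

Consider the system and state constraints

$$x(k+1)=Ax(k)+Bu,\qquad \mathcal X=\{x\in\mathbb R^n: c_i^\top x\le b_i,\ i=1,\dots,n_c\},$$

where the input $u$ is held for $\nu\ge2$ steps. With margins $\tau\in\mathbb R^{n_c}$, the *slack sequences* and the *admissible set* are

$$y_i(k)=b_i-\tau_i-c_i^\top x(k),\qquad 
\mathcal O_\nu=\{(x(0),u,\tau): y_i(k)\ge0\ \text{for all } i \text{ and } k\in\langle\nu\rangle\}.$$

In [3], the true state lies in a zonotopic tube around the upsampled nominal trajectory. Let $\tau_i$ be the support function of the tube cross-section in direction $c_i$, which is linear in the adjustable generator scalings. Membership in $\mathcal O_\nu$ then says exactly that the tube stays in $\mathcal X$ during the step. This constraint is the same at every upper-level step, as the recursive feasibility argument of [3, Lemma 5] requires. The goal is to bound the size of linear formulations of $\mathcal O_\nu$.

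**Assumption 1.** Every nonzero eigenvalue of $A$ satisfies $e^{-\nu}\le|\lambda|\le e^{\nu}$.

This holds for any fixed system once $\nu$ is large. Each slack sequence belongs to the space $\mathcal V$ of real solutions of the recurrence with characteristic polynomial $(s-1)\det(sI-A)$. The following form of Yannakakis' correspondence [7] is used throughout.

**Lemma 1.** *(i) If the elements of $\mathcal V$ that are nonnegative on $\langle\nu\rangle$ have a dictionary of size $r$, then $\mathcal O_\nu$ has a formulation with $n_cr$ inequalities, $n_cr$ auxiliary variables, and at most $n_c(r+n+1)$ equations.*

*(ii) If a nonempty set $\mathcal S\subseteq\mathcal O_\nu$ has a formulation of size $r$, then, for each $i$, the sequences $y_i$ of its points have a dictionary of size $r+1$.*

*Proof.* For (i), let $f_1,\dots,f_r$ be the dictionary and require $y_i=\sum_l\alpha_{il}f_l$ with $\alpha_{il}\ge0$. Both sides lie in a fixed space of dimension at most $r+n+1$, so equality at that many suitable steps implies equality at all steps.

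For (ii), Farkas' lemma writes each $y_i(k)$ as a nonnegative combination of $1$ and the $r$ slacks of the formulation. The multipliers, viewed as functions of $k$, form the dictionary. ∎

## 4 Folding and Error Absorption

The first two lemmas are known in substance [9, 10] or classical. Let $\mathcal Q_h$ be the span of $1,e^{hk},e^{-hk}$ for $h>0$, and of $1,k,k^2$ for $h=0$. A set $Z\subsetneq\langle N\rangle$ is called *even* if $\prod_{j\in Z}(k-j)$ does not change sign on $\langle N\rangle$.

**Lemma 2.** *The elements of $\mathcal Q_h$ that are nonnegative on $N$ consecutive integers have a dictionary of size $2\lceil\log N\rceil+1$. Consequently, for fixed $h>0$ and even sets $Z$ of fixed size $d-1\ge1$, each of the families*

$$\prod_{j\in Z}|k-j|,\qquad \prod_{j\in Z}\left|\sinh\tfrac{h(k-j)}2\right|$$

*has a dictionary of size $O((\log N)^{(d-1)/2})$, with a constant depending only on $d$.*

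*Proof.* Let $s$ be the signed distance of $k$ from the midpoint. Write $y=E(s)+\gamma o(s)$, where $E$ is an even function and $o(s)$ is $\sinh hs$ or $s$. Then

$$y=\big[E(|s|)-|\gamma|o(|s|)\big]+2\max\{\gamma o(s),0\}.$$

The bracket is the smaller of the values of $y$ at $\pm s$. As a function of $|s|$, it is a nonnegative element of $\mathcal Q_h$ on $\lceil N/2\rceil$ consecutive points. The last term needs two dictionary elements, and the first claim follows by induction.

In an even set, every maximal run of consecutive integers that avoids both endpoints has even length. Thus $Z$ splits into pairs $\{j,j+1\}$ and possibly endpoints. Each pair contributes a nonnegative element of $\mathcal Q_0$ or $\mathcal Q_h$, and each endpoint contributes a fixed factor. ∎

**Lemma 3.** *A $w$-dimensional space of real functions on a finite set has nodes $k_l$ and elements $\beta_l$, $l=1,\dots,w$, such that $|\beta_l|\le1$ and $f=\sum_lf(k_l)\beta_l$ for every $f$ in the space. Hence the functions $1+f$ with $|f|\le1/w$ have the dictionary $\{1,\,1\pm\beta_l\}$.*

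*Proof.* Choose nodes that maximize the absolute value of the interpolation determinant, and apply Cramer's rule. ∎

A space of sequences is called *symmetric* if it contains the constants and is invariant under $k\mapsto c-k$ for every integer $c$. The next lemma allows a small error from such a space to be absorbed exactly.

**Lemma 4.** *(i) Let $\mathcal W$ be symmetric with dimension at most $w$, and let $z\ge1$. Consider all sets $Z\subseteq\langle2^L\rangle$ of size $z$ and all $e\in\mathcal W$ that vanish on $Z$ and satisfy $|e|\le1/(2w)$ on $\langle2^L\rangle$. The functions*

$$\prod_{j\in Z}(k-j)^2+e(k)$$

*have a dictionary of size $(2L)^z(2w+2)$.*

*(ii) Let $\mathcal W_0,\dots,\mathcal W_D$ be symmetric with dimensions at most $w$, and let $\mathcal B=\prod_{i=0}^D\langle2^{L_i}\rangle$ with $L_i\le L$. Consider all $v^\circ\in\mathcal B$ and all $e\in\mathcal W_0\otimes\dots\otimes\mathcal W_D$ with $e(v^\circ)=0$ and $|e|\le1/(4w^{D+1})$ on $\mathcal B$. The functions $|v-v^\circ|^2+e(v)$ have a dictionary of size $16(D+1)Lw^{D+1}$.*

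*Proof.* (i) Set $\phi_L(k)=k$ and, for $b=L,\dots,1$, define

$$s_b=2\phi_b-2^b+1,\qquad \phi_{b-1}=\min\{\phi_b,\ 2^b-1-\phi_b\}.$$

Thus $\phi_b$ takes values in $\langle2^b\rangle$, $s_b$ is an odd integer, and $|s_b|=2^b-1-2\phi_{b-1}$. Let $R(b,j)=\{k:s_b(k)s_b(j)<0\}$. Telescoping $(\phi_b(k)-\phi_b(j))^2$ gives

$$(k-j)^2=\sum_{b=1}^L|s_b(j)|\,|s_b(k)|\,1_{R(b,j)}(k).$$

For a tuple of levels $\mathbf b=(b_j)_{j\in Z}$, let $R_{\mathbf b}=\bigcap_jR(b_j,j)$, $\Pi_{\mathbf b}=\prod_j|s_{b_j}|\ge1$, and $b_*=\min_jb_j-1$. Multiplying the identities gives

$$\prod_{j\in Z}(k-j)^2=\sum_{\mathbf b}\gamma_{\mathbf b}\Pi_{\mathbf b}(k)1_{R_{\mathbf b}}(k),\qquad\gamma_{\mathbf b}\ge1.\tag{1}$$

It is now shown that $e$ splits over the same sets:

$$e=\sum_{\mathbf b}1_{R_{\mathbf b}}\,(e_{\mathbf b}\circ\phi_{b_*}),\qquad e_{\mathbf b}\in\mathcal W,\quad|e_{\mathbf b}|\le1/w\ \text{on }\langle2^{b_*}\rangle.\tag{2}$$

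The proof is by induction on $L$, for all nonempty $Z$. If $L=0$, then $e$ vanishes on the domain. Otherwise, on the lower and upper halves, $e$ equals $e^-\circ\phi_{L-1}$ and $e^+\circ\phi_{L-1}$. Here $e^-(k)=e(k)$ and $e^+(k)=e(2^L-1-k)$ belong to $\mathcal W$ and are bounded by $1/(2w)$ on $\langle2^{L-1}\rangle$.

Suppose $Z$ meets both halves. Apply the induction hypothesis to each $e^\pm$ with the folded zeros from its own half, and multiply by the indicator of that half. This indicator is the condition $b_j=L$ for the zeros in the other half.

Suppose instead that $Z$ lies in one half, say the lower. Then

$$e=e^-\circ\phi_{L-1}+1_{\{s_L>0\}}\,(e^+-e^-)\circ\phi_{L-1}.$$

The second term is the term of (2) with all $b_j=L$, and the induction hypothesis applies to the first. No tuple is used twice in either case, which proves (2).

Adding (1) and (2), the term supported on $R_{\mathbf b}$ is

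$$\gamma_{\mathbf b}(\Pi_{\mathbf b}-1)+(\gamma_{\mathbf b}-1)+(1+e_{\mathbf b}\circ\phi_{b_*}).$$

By Lemma 3, it needs at most $2w+2$ dictionary elements. These depend only on the levels $b_j$ and the signs of $s_{b_j}(j)$, for which there are $(2L)^z$ choices.

(ii) Write $e=\sum_ie_i$, where $e_i=e(v_{\le i},v^\circ_{>i})-e(v_{<i},v^\circ_{\ge i})$. Lemma 3 in the variables $v_{<i}$ gives

$$e_i=\sum_{l=1}^{w'}\beta_l(v_{<i})\,e_{il}(v_i),\qquad 1\le w'\le w^D.$$

Each $e_{il}\in\mathcal W_i$ vanishes at $v_i^\circ$ and satisfies $|w'e_{il}|\le1/(2w)$. The claim follows from part (i) and

$$(v_i-v_i^\circ)^2+e_i=\frac1{w'}\sum_{l}\sum_\pm\frac{1\pm\beta_l}2\Big((v_i-v_i^\circ)^2\pm w'e_{il}\Big).\qquad∎$$

## 5 Formulation Size for General Systems

In this section, implied constants depend only on the recurrence order $d\le n+1$. For lists $\Gamma=(\mu_1,\dots,\mu_m)$ and $T=(t_1,\dots,t_m)$, define

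$$H(\Gamma;T)=\int\exp\Big(\sum_{i,j}\mu_it_j|U_{ij}|^2\Big)\,dU,$$

using the Haar probability measure on the $m\times m$ unitary matrices. This function is entire and symmetric in each list. The Harish-Chandra–Itzykson–Zuber formula [19, 20] states that

$$\det(e^{\mu_it_j})=\frac{H(\Gamma;T)}{\prod_{i<m}i!}\prod_{i<j}(\mu_j-\mu_i)(t_j-t_i).\tag{3}$$

If $t_j\in[0,1]$ and $|\operatorname{Im}\mu_i|\le c<1/m$, the integral shows that $H\ne0$ and $|\arg H|\le cm$.

Fix $d\ge2$. For $T\in[0,1]^{d-1}$ and a list $\Gamma$ of length $d$, write $G_\Gamma(t)=H(\Gamma;T,t)$. By (3) and continuity, the function $Y=G_\Gamma(t)\prod_j(t-t_j)$ solves

$$\prod_{\mu\in\Gamma}\Big(\frac{d}{dt}-\mu\Big)Y=0.\tag{4}$$

A list is *uniform* if it is a real arithmetic progression with positive step. It is *narrow* if all its entries are within $1/8$ of one real number.

**Lemma 5.** *There is a constant $c_d\in(0,1/(20d)]$ with the following property. Let $\Lambda$ be a list of $d$ numbers with imaginary parts at most $c_d$ in magnitude and real parts differing by at most $\rho$. There are $O(1)$ narrow lists, obeying the same bound on imaginary parts, and $O(\log(2+\rho))$ uniform lists, all independent of $T$, such that*

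$$G_\Lambda=\sum_\Gamma\gamma_\Gamma(T)\,G_\Gamma,\qquad|\arg\gamma_\Gamma(T)|\le\tfrac12.$$

*Proof.* For a list $\Gamma_0$ of length $d-2$ and any $a,s,b$,

$$(b-a)H(\Gamma_0,s;T)\,G_{\Gamma_0,a,b}=(s-a)H(\Gamma_0,b;T)\,G_{\Gamma_0,a,s}+(b-s)H(\Gamma_0,a;T)\,G_{\Gamma_0,s,b}.\tag{5}$$

To verify this, associate with $\mu$ the column $(e^{\mu t_1},\dots,e^{\mu t_{d-1}},e^{\mu t})^\top$, and let $*$ denote the last coordinate vector. Let $[ab]$ be the determinant with columns $\Gamma_0,a,b$. Substitute (3) into the Plücker relation $[ab][s*]=[as][b*]+[sb][a*]$ and cancel common factors. Repeated entries follow by continuity.

Sort $\Lambda$ by real part, and call $d$ consecutive entries of a sorted list a *block*. When a real number $s$ is inserted between the first entry $a$ and the last entry $b$ of a block, (5) replaces that block by two blocks of the longer list.

Let $h_*$ be the largest power of two not exceeding $1/(40d)$. Let $\delta(s)$ be the distance from $s$ to the set $\operatorname{Re}\Lambda$. Insert every $s$ between the extreme real parts for which

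$$s\in h\mathbb Z,\qquad h_*\le\delta(s)\le8dh,\qquad\text{for some power of two }h\ge h_*.$$

Each $h$ contributes at most $17d^2$ points, and there are $O(\log(2+\rho))$ points in total.

First insert the at most $17d^2$ points with $\delta(s)\le8dh_*$. Each is at least $h_*$ from the real part of every other entry. Hence each insertion changes the arguments of the coefficients by at most $2c_d/h_*+2c_dd$. For small $c_d$, the total change is at most $1/2$. Every remaining point is separated from $\Lambda$ on both sides by at least $d$ inserted points. Its insertion therefore involves only real blocks, for which the coefficients in (5) are positive.

Consider a final block whose first entry has real part $s$.

If $\delta(s)\le4dh_*$, then either $(s,s+4dh_*]$ reaches the end of the list, or at least $2d$ of its $4d$ points in $h_*\mathbb Z$ were inserted. The real parts in the block thus differ by at most $4dh_*\le1/10$, so the block is narrow. There are $O(1)$ such blocks.

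Otherwise, choose a power of two $h\ge2h_*$ with $2dh<\delta(s)\le4dh$. All points of $h\mathbb Z\cap[s,s+dh]$ were inserted, so the block lies in this interval. There $\delta>dh$, so its entries belong to $(h/8)\mathbb Z$. Inserting the missing points of this lattice splits the block, with positive coefficients, into $O(1)$ uniform lists. ∎

**Lemma 6.** *Let $\Lambda$ be as in Lemma 5 and closed under conjugation, and let $2^L\ge d$. Consider the sequences $Y(k/2^L)$ that are nonnegative on $\langle2^L\rangle$, where $Y$ is a real solution of (4) with $\Gamma=\Lambda$. They have a dictionary of size $O(L^d+L^{d-1}\log(2+\rho))$.*

*Proof.* These sequences form a pointed polyhedral cone in a $d$-dimensional space, so it suffices to treat its extreme rays. Each is determined up to scale by a set $Z$ of $d-1$ zeros. Put $t=k/2^L$ and $T=Z/2^L$.

The function $G_\Lambda$ is real, and hence positive on $[0,1]$ by the bound on its argument. Therefore $Z$ is even and the ray is generated by $PG_\Lambda$, where the polynomial $P=\pm\prod_{j\in Z}(k-j)$ is nonnegative on $\langle2^L\rangle$. By Lemma 5,

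$$PG_\Lambda=\sum_\Gamma P\operatorname{Re}(\gamma_\Gamma G_\Gamma).$$

For a uniform list with step $h$, the determinant in (3) is a Vandermonde determinant. The corresponding term is a nonnegative multiple of a fixed exponential times $\prod_j|\sinh(h(t-t_j)/2)|$. Lemma 2 gives a dictionary of size $O(L^{(d-1)/2})$.

Now let $\Gamma$ be narrow around the real number $\sigma$. The integral defining $H$ expresses $\gamma_\Gamma e^{-\sigma t}G_\Gamma$ as a mixture of exponentials $e^{st}$ with $|s|\le1/8$. The weights have arguments at most $1$ in magnitude, and $\cos1>1/2$. Thus the real part of the mixture is a nonnegative multiple of

$$g(t)=1+\sum_{i\ge1}g_it^i,\qquad|g_i|\le2\cdot8^{-i}\le4^{-i}.$$

Let $\tilde g$ be its truncation at degree $m=2d(L+1)$. With $\varepsilon=2^{-d(L+1)}$ and $e=P(g-\tilde g)/\varepsilon$,

$$Pg=P\,(\tilde g-\varepsilon P)+\varepsilon\,(P^2+e).\tag{6}$$

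As a polynomial in $t$, $\tilde g-\varepsilon P-1$ has coefficients whose absolute values sum to at most $1/3+1/2$. Hence $\tilde g-\varepsilon P$ lies in the cone generated by $1\pm t^i$, $0\le i\le m$. By Lemma 2, the first term of (6) has a dictionary of size $O(L^{(d+1)/2})$.

The sequence $e$ vanishes on $Z$ and is bounded by $2^{-m}$. By (4), it lies in a symmetric space that is independent of $Z$. This space is spanned by the polynomials of degree below $m+d$ and the real and imaginary parts of the solutions with exponents $\Gamma-\sigma$ or $\sigma-\Gamma$. Its dimension is at most $m+5d\le3m$. Since $m\ge8$, the inequality $2^{-m}\le1/(6m)$ holds, and Lemma 4(i) gives a dictionary of size $O(L^d)$ for the second term. Multiplication by $e^{\sigma t}$ does not change these sizes. ∎

**Theorem 1.** *Let Assumption 1 hold. For an integer $q\ge1$, let $\omega_q\in[0,\pi]$ be the largest value of $|\arg\lambda^q|$ over the nonzero eigenvalues of $A$, or zero if there are none. Then $\mathcal O_\nu$ has a linear formulation of size at most*

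$$C_n\,n_c\,(q+\nu\omega_q)\,(\log\nu)^{n+1},$$

*where $C_n$ depends only on $n$. In particular, the factor $q+\nu\omega_q$ can be made*

*(a) at most $2$, if all eigenvalues are real;*

*(b) at most $1+\Omega\Delta t_0$, if $A=e^{A_c\Delta t_0/\nu}$ and the eigenvalues of $A_c$ have imaginary parts at most $\Omega$ in magnitude;*

*(c) $O(\nu^{D/(D+1)})$ for any $A$ with $D$ pairs of nonreal eigenvalues.*

*Proof.* Use indicator functions for the first $n$ steps. On the remaining steps, the elements of $\mathcal V$ satisfy a recurrence of order $d\le n+1$ whose roots are $1$ and the nonzero eigenvalues. The case $d=1$ is trivial.

Split these steps into residue classes modulo $q$, which replaces each root $\lambda$ by $\lambda^q$. Consider a class with $N$ elements. If $\min\{N,c_d/\omega_q\}<2d$, its $N=O(1+N\omega_q)$ indicators form a dictionary.

Otherwise, let $2^L$ be the largest power of two not exceeding this minimum. Cover the class by $O(1+N\omega_q)$ runs of $2^L$ of its elements, allowing overlaps. On each run, apply Lemma 6 with $\Lambda$ equal to $2^L$ times the principal natural logarithms of the roots. Assumption 1 gives $\rho\le4\nu^2$, so each run needs $O((\log\nu)^d)$ dictionary elements. Summing over the classes and applying Lemma 1 proves the bound.

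Take $q=2$ for (a) and $q=1$ for (b). For (c) with $D\ge1$, put $Q=\lceil\nu^{1/(D+1)}\rceil$. Dirichlet's simultaneous approximation theorem provides an even $q\le2Q^D$ with $\omega_q\le4\pi/Q$. ∎

Some growth with $\nu$ is necessary even in cases (a) and (b). For a double integrator, the position limit gives a separate facet at each of the $\nu$ steps. A formulation of size $r$ describes a set with at most $2^r$ nonempty faces [21], so $r\ge\log\nu$.

## 6 Undamped Oscillators and Resonance

A fixed undamped oscillator completes a number of periods proportional to $\nu$ during an upper-level step. For generic frequencies, Theorem 1 then gives only a power saving. This section shows that polylogarithmic size is nevertheless typical, and that a single resonance can rule it out.

The notation $\tilde O(f)$ means at most $f(\log\nu)^C$ for all sufficiently large $\nu$. The exponent $C$ depends only on the number $D$ of frequencies, while the threshold for $\nu$ may depend on their values. The following standard lattice fact is proven in the Appendix.

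**Lemma 7.** *For almost every $\theta\in[0,1]^D$, there is $\kappa=\tilde O(1)$ with the following property. Let $1\le T\le\nu$ and $h_1,\dots,h_D\in(0,1]$ satisfy $T\prod_jh_j=1$. Then some matrix $S$ with $\|S\|,\|S^{-1}\|\le\kappa$ maps the lattice*

$$\left\{\left(\frac kT,\frac{k\theta_1-p_1}{h_1},\dots,\frac{k\theta_D-p_D}{h_D}\right):(k,p)\in\mathbb Z^{D+1}\right\}$$

*onto $\mathbb Z^{D+1}$.*

**Theorem 2.** *For almost every $\theta\in[0,1]^D$, the following holds. If $A$ is diagonalizable with eigenvalues among $e^{\pm2\pi\mathrm i\theta_j}$, then $\mathcal O_\nu$ has a linear formulation of size $\tilde O(n_c)$.*

*Proof.* Call a family *small* if it has a dictionary of size $\tilde O(1)$. Every slack sequence has the form

$$y(k)=a_0+\sum_{j=1}^Da_j\big(1-\cos2\pi(k\theta_j-\eta_j)\big),\qquad a_1,\dots,a_D\ge0,\quad\eta_j\in[0,1].$$

As in Lemma 1, it suffices to show that the nonconstant sequences of this form that are nonnegative on $\langle\nu\rangle$ form a small family. With a constant $C_1=C_1(D)$ fixed in Step 3, set

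$$\varepsilon=\frac1{8\kappa^2},\quad R_1=1+\frac{(D+1)C_1\kappa^2}{\varepsilon},\quad m=\Big\lceil\frac{C_1\kappa^2R_1}{\varepsilon}\Big\rceil,\quad M=(D+1)\kappa R_1.$$

*Step 1: Partition.* Use indicators for the steps within $2M$ of either end. Cover the other steps by $O(M\log\nu)$ intervals $I=k_0+\langle T\rangle$. Here $T$ is the largest power of two such that $MT$ is at most the distance from $k_0$ to the nearer end. Fix one interval.

Rescale $y$ so that $\prod_{j\ge1}\min\{1,a_j^{-1/2}\}=1/T$. Round the factors up or down to powers of two $h_j$, preserving their product. Then $a_jh_j^2\le4$, and $a_jh_j^2\ge1/4$ whenever $h_j<1$. Group the sequences by $(h_j)$ and by the multiples $\bar\eta_j$ of $1/10$ nearest to $\eta_j$. There are $\tilde O(1)$ groups. Fix one, together with its matrix $S$ from Lemma 7.

For a lattice point $(k,p)$, write

$$\xi=(k/T,\ k\theta-p),\qquad z_j=\xi_j/h_j,\qquad v=Sz\in\mathbb Z^{D+1},$$

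where $h_0=1$. Identify each $k\in I$ with a lattice point satisfying $|\xi_j-\bar\eta_j|\le1/2$ for $j\ge1$. Split $I$ according to the residue class of $v$ modulo $m$, and fix one class.

*Step 2: Anchor.* Given $y$, let $\bar v$ be the real $v$-coordinates of $\xi=(k_0/T,\eta)$. Choose an *anchor* $v^\circ\in\mathbb Z^{D+1}$ as follows, and write $\Delta=v-v^\circ$.

- *Near case.* If the class contains a point within $R_1$ of $\bar v$ in every coordinate, choose it and set $R=R_1$. Then $\Delta\in m\mathbb Z^{D+1}$ on the class.
- *Far case.* Otherwise, choose any integer point within $1$ of $\bar v$ in every coordinate and set $R=1$. Since the class is a product set, there is an index $i_0$ such that $|\Delta_{i_0}|\ge R_1-1$ on the entire class.

With $\rho=(D+1)\kappa R\le M$, the anchor satisfies $|k^\circ-k_0|\le\rho T$ and $|\xi_j^\circ-\eta_j|\le\rho h_j$. Thus $k^\circ\in\langle\nu\rangle$ and $y(k^\circ)\ge0$.

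*Step 3: Expansion.* Let $\zeta=z-z^\circ$, $\varphi_j=2\pi(\xi_j^\circ-\eta_j)$, and $\psi_j=2\pi h_j\zeta_j$. Then $y(k)-y(k^\circ)=\sum_{j\ge1}F_j$, where

$$F_j=a_j\cos\varphi_j\,(1-\cos\psi_j)+a_j\sin\varphi_j\sin\psi_j.$$

Put $F_0=0$, and write each $F_j$ as $g_j\zeta_j^2+\chi_j\zeta_j$ in one of two ways.

If $h_j\le1/(10\rho)$, match the two displayed terms. On $I$, $|\varphi_j|\le\pi/5$ and $|\psi_j|\le1.3\pi$, which give $g_j\ge1/2$. The bound $|\varphi_j|\le2\pi\rho h_j$ gives $|\chi_j|=O(\rho)$.

Otherwise, including for $j=0$, take $g_j=1$ and $\chi_j=F_j/\zeta_j-\zeta_j$. On $I$, $|\zeta_j|\le7\rho$, and $a_jh_j\le40\rho$ for $j\ge1$. Again $|\chi_j|=O(\rho)$.

In both cases, $g_j$ and $\chi_j$ are entire functions of $\xi_j$. Their derivatives of order $l\ge1$ are $O(\rho(2\pi)^l)$ on the real line. Setting $\chi'=S^{-\top}\chi$ gives $\sum_j\chi_j\zeta_j=\sum_i\chi_i'\Delta_i$. Fix $C_1$ so that $|\chi_i'|\le K/2$ on $I$, where $K=C_1\kappa^2R$.

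The points of $I$ and all possible anchors lie in a set of $\xi$-diameter $\tilde O(1)$. Appendix A.2 provides second integer coordinates $v'$ and a box $\mathcal B$ in those coordinates that contains all these points. The box has power-of-two side lengths $\tilde O(\nu)$ and $\xi$-diameter $\tilde O(1)$. The displacement $\Delta'$ from the anchor in these coordinates satisfies $|\Delta'|=O(\nu|\zeta|)$.

For large $\nu$, the quadratic form $\frac14|\zeta|^2-\varepsilon|\Delta|^2-\nu^{-3}|\Delta'|^2$ is therefore positive semidefinite. Writing it as a sum of $D+1$ squares gives, at every lattice point,

$$y(k)=y(k^\circ)+\sum_{l=1}^{2D+2}\gamma_l\,(\ell_l^\top\Delta)^2+\sum_{i=0}^D\big(\varepsilon\Delta_i^2+\chi_i'\Delta_i\big)+\nu^{-3}|\Delta'|^2.\tag{7}$$

Each $\gamma_l$ is $1$ or some $g_j-1/4$. The vectors $\ell_l$ have norm $\tilde O(1)$ and are the same for all $y$ in the group.

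*Step 4: Rounding and absorption.* Round each $\ell_l$ to $\tilde\ell_l\in\nu^{-7}\mathbb Z^{D+1}$. Replace $\gamma_l$ and $\chi_i'$ by Taylor polynomials $\tilde\gamma_l$ and $\tilde\chi_i$ in $\xi$ that are accurate to $\nu^{-7}$ on $\mathcal B$. By the derivative bounds, degree $\tilde O(1)$ suffices.

Let $e$ be $y$ minus the modified right side of (7). It vanishes at the anchor. Since $|\Delta|=\tilde O(\nu)$ on $\mathcal B$, it satisfies $|e|=\tilde O(\nu^{-5})$ there. In the coordinates $v'$, it is a polynomial of degree $\tilde O(1)$ plus $D$ sinusoids of fixed frequencies. It thus lies in a fixed tensor product of symmetric spaces of dimension $\tilde O(1)$. By Lemma 4(ii), the functions $\nu^{-3}|\Delta'|^2+e$ form a small family.

*Step 5: Remaining terms.* The polynomials $\tilde\gamma_l$ and $(K\pm\tilde\chi_i)/(2K)$ are at least $1/5$ on $I$ and lie in a fixed space of dimension $w=\tilde O(1)$. The range of $\xi$ on $I$ can be divided into $\tilde O(1)$ cubes on which they vary by at most $1/(5w)$. By Lemma 3, they form small families.

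Each $(\tilde\ell_l^\top\Delta)^2$ is a nonnegative quadratic in the integer $\nu^7\tilde\ell_l^\top v$, whose range has length $\nu^{O(1)}$. These families are small by Lemma 2. Finally, for any constants $\pi_i$ with sum zero,

$$\sum_i\big(\varepsilon\Delta_i^2+\tilde\chi_i\Delta_i\big)=\sum_i\sum_\pm\frac{K\pm\tilde\chi_i}{2K}\big(\varepsilon\Delta_i^2\pm K\Delta_i+\pi_i\big).$$

In the near case, take $\pi_i=0$ and use $m\ge K/\varepsilon$. In the far case, take $\pi_i=K^2/\varepsilon$ for $i\ne i_0$ and $\pi_{i_0}=-DK^2/\varepsilon$, and use $|\Delta_{i_0}|\ge(D+1)K/\varepsilon$. Each quadratic on the right is then nonnegative on the whole residue class of $v_i$, so Lemma 2 applies.

Summing over the $\tilde O(1)$ intervals, groups, and classes completes the proof. ∎

To show that the exceptional frequencies matter, identify $\mathbb R^2$ with $\mathbb C$ and consider three coupled subsystems with $\lambda_j=e^{2\pi\mathrm i\theta_j}$:

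$$\begin{aligned}x_1^+&=\lambda_1x_1+u_1,\qquad x_2^+=\lambda_2x_2+u_2,\\ x_3^+&=\lambda_3x_3+(\lambda_1-\lambda_3)x_1+(\lambda_2-\lambda_3)x_2+u_3.\end{aligned}\tag{8}$$

Each state is constrained to the box $[-1,1]^2$. The local feedback $u_j=-\lambda_jx_j$ makes each subsystem and the full system nilpotent, so the stabilizability assumption of [3] holds. For almost every $(\theta_1,\theta_2,\theta_3)$, Theorem 2 gives polylogarithmic size.

**Theorem 3.** *Let $\theta_3=\theta_1+\theta_2$ in (8). For almost every $(\theta_1,\theta_2)$ and all sufficiently large $\nu$, every linear formulation of a set $\mathcal S$ satisfying*

$$(1-1/\nu)\,\mathcal O_\nu\subseteq\mathcal S\subseteq\mathcal O_\nu$$

*has size at least $\nu^{1/11}$.*

*Proof.* Put $\delta=\nu^{-1/4}$. For a unit vector $a\in\mathbb R^2$ and $|c|\le3$, define

$$f(k)=\tfrac19\left|a_1(\lambda_1^k-1)-a_2(\bar\lambda_2^k-1)-\mathrm i\delta c\right|^2.$$

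Since $\lambda_3=\lambda_1\lambda_2$, this expands as $f_0+\operatorname{Re}\sum_{j=1}^3f_j\lambda_j^k$, with $f_0\ge0$ and $f_0+\sum_j|f_j|\le1$ for large $\nu$. The held input $u=(0,0,(1-\lambda_3)(1-f_0))$ admits the trajectory

$$x_1=-f_1\lambda_1^k,\qquad x_2=-f_2\lambda_2^k,\qquad x_3=1-f_0-\sum_jf_j\lambda_j^k.$$

This trajectory satisfies all constraints with $\tau=0$, and the slack of $\operatorname{Re}x_3\le1$ is $f$. After scaling into $\mathcal S$, that slack is a positive multiple of

$$s_{a,c}=9\delta^{-2}\Big(f+\frac1{\nu-1}\Big).$$

By Lemma 1(ii), it suffices to bound the size $r$ of a dictionary for these functions.

Apply Lemma 7 with $D=2$, $T=\nu/(8\kappa)$, and $h_1=h_2=T^{-1/2}$. Every point is within $\kappa$ of the lattice. Hence, for each $X\in[0,1]^2$, there is a step $k$ within $\nu/8$ of $\nu/2$ such that $|\lambda_j^k-e^{\mathrm i\delta X_j}|=\tilde O(\delta^2)$ for $j=1,2$. Using the first such step, regard all sequences as functions of $X$. Taylor expansion gives

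$$\Big|\sqrt{s_{a,c}(X)}-|a^\top X-c|\Big|\le w,\qquad4\delta\le w=\tilde O(\delta).\tag{9}$$

Discard the dictionary elements that vanish on the square, and normalize each remaining element $g_l$ to have maximum $1$ there. In a representation $s_{a,c}=\sum_l\alpha_lg_l$, (9) then gives $\alpha_l\le25$. Consider the at most $rL$ level sets

$$\{2^{-i}<g_l\le2^{1-i}\},\qquad1\le i\le L=\lceil\log\nu\rceil.$$

Choose $X$ and $a$ uniformly and independently, and set $c=a^\top X+t$ with $0<t\le1$. For a level set $E$, let $p_a(s)$ be the length of its intersection with the line $a^\top X'=s$. The probability that $X\in E$ while the line $a^\top X'=c$ misses $E$ is at most

$$\mathbb E_a\int_{-\sqrt2}^{\sqrt2}|p_a(s)-p_a(s+t)|\,ds.\tag{10}$$

The Fourier transform of $p_a$ at $\sigma$ is $\widehat{1_E}(\sigma a)$. By Cauchy–Schwarz, Plancherel's theorem, and polar coordinates, the square of (10) is at most an absolute constant times

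$$\int_{\mathbb R^2}|\widehat{1_E}(\xi)|^2\,\frac{|e^{\mathrm it|\xi|}-1|^2}{|\xi|}\,d\xi\le2t\int_{\mathbb R^2}|\widehat{1_E}(\xi)|^2\,d\xi=O(t).$$

Thus (10) is at most $C\sqrt t$ for an absolute constant $C\ge1$. Take $t=(2CrL)^{-2}$. By a union bound, there are $X$ and $a$ for which the line meets every level set containing $X$.

If $g_l(X)>2^{-L}$, some point $X'$ on this line has $g_l(X)\le2g_l(X')$. Hence $\alpha_lg_l(X)\le2s_{a,c}(X')\le2w^2$. Otherwise, $\alpha_lg_l(X)\le25/\nu\le2w^2$. Summing over $l$ and using (9) gives

$$(2CrL)^{-2}=t\le w+\sqrt{2r}\,w.$$

It follows that $\nu^{1/10}=\tilde O(r)$, so $r-1\ge\nu^{1/11}$ for large $\nu$. ∎

## 7 Conclusions

The inter-sample tightening in [3] can be replaced by an exact constraint that is linear in the nominal state, the held input, the tube scalings, and continuous auxiliary variables. Its size is polylogarithmic in the rate ratio for fixed systems with real eigenvalues, for continuous-time systems sampled over a fixed upper-level period, and for undamped oscillators at almost all frequencies. Every fixed system admits a power saving, but three resonant oscillators already exclude a polylogarithmic linear formulation.

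The constants grow quickly with the state dimension, and no claim is made about numerical conditioning or solution times at moderate rate ratios. The best exponents and a full classification of the resonances that force polynomial size remain open.

## APPENDIX

Both parts use Hermite's inequality [22]: every full-rank lattice in $\mathbb R^{D+1}$ has a *reduced* basis, whose lengths have product at most $C_D$ times the lattice determinant.

**A.1 Proof of Lemma 7**

For $m\in\mathbb Z^D\setminus\{0\}$, put $\bar m_j=\max\{1,|m_j|\}$ and $\epsilon_m=\prod_j(\bar m_j\log^2(2\bar m_j))^{-1}$. The set of $\theta$ with $\operatorname{dist}(m^\top\theta,\mathbb Z)<\epsilon_m$ has measure at most $2\epsilon_m$, and these measures are summable. By the Borel–Cantelli lemma, almost every $\theta$ has a constant $c>0$ such that

$$\operatorname{dist}(m^\top\theta,\mathbb Z)\ge c\,\epsilon_m\qquad\text{for all }m\ne0.$$

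The dual of the lattice in Lemma 7 has determinant $1$ and consists of the vectors

$$\big(T(m_0-m^\top\theta),\ m_1h_1,\dots,m_Dh_D\big),\qquad(m_0,m)\in\mathbb Z^{D+1}.$$

A nonzero such vector of length below $1$ has $m\ne0$ and $\bar m_j\le1/h_j\le\nu$. Its first coordinate is therefore at least $c(\log2\nu)^{-2D}$ in magnitude. Hence all vectors of a reduced dual basis have length $\tilde O(1)$. Take them as the rows of $S$. Since $|\det S|=1$, it also follows that $\|S^{-1}\|\le\|S\|^D=\tilde O(1)$. ∎

**A.2 Second coordinates for Theorem 2**

Let $v'$ be the coordinates in a reduced basis $b_0,\dots,b_D$ of the lattice of points $\xi=(k/T,k\theta-p)$. Every nonzero lattice vector has length at least $1/\nu$. By Cramer's rule and Hadamard's inequality, a displacement of length $\varrho$ in $\xi$ changes $v_i'$ by at most $C_D\varrho/|b_i|\le C_D\nu\varrho$. Since $|\xi-\xi^\circ|\le|\zeta|$, this gives the bound on $\Delta'$.

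On a set of lattice points with diameter $\varrho$, the coordinate $v_i'$ ranges over an interval of length $l_i\le C_D\varrho/|b_i|$. Enlarge this interval to $2^{L_i}$ consecutive integers with $2^{L_i}-1\le2l_i$. The resulting box has $\xi$-diameter at most $\sum_i2l_i|b_i|=O(\varrho)$.
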